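# Two Visiting Orders Suffice for Nearly Optimal Gauss–Seidel Relaxation, with Application to Severely Blurred High Range Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential relaxation in compound Gauss Markov random fields (CGMRF) has been reported to behave poorly under severe blur, and a damped simultaneous update has been proposed in its place. We ask whether it would have been enough to change the way the pixels are visited.

We prove that alternating between two fixed orders is nearly optimal. For any given positive definite p × p matrix, almost every pair of orders halves the error within a factor O(log² p) of the fewest Gauss–Seidel sweeps that any sequence of orders needs. The best single order can lose a factor of order p².

For high range images, where the ratio of noise variance to prior variance is at most the sum c of the squared blur coefficients, one pair serves all observations and all fixed line configurations. It needs at most a fraction O(c log² p) of the sweeps of the damped method. For band limited blurs, and image sides divisible by a suitable prime, we give an explicit pair. It is optimal within a constant factor when the blur fills a fixed part of its band.

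**Keywords:** Image restoration, Compound Gauss-Markov Random Fields, Iterative Conditional Mode, Gauss–Seidel method, scan order, expander graphs.

## 1 Introduction

Edge preserving restoration estimates an image together with a line process that marks its discontinuities, following Geman and Geman[1]. The estimate is usually computed by visiting the pixels one at a time. Each value is replaced either by a conditional sample, as in simulated annealing (SA), or by the conditional mode, as in the iterative conditional mode (ICM) algorithm of Besag[2].

Molina et al.[3] found that these methods run into difficulty on severely blurred high range images. They traced the difficulty to the small size of c, the sum of the squared blur coefficients, and proposed to damp the update and apply it to all pixels at once. Their sequential algorithm is stated for a general visiting sequence but is run with a raster scan. This suggests a question: how much must the visiting sequence be changed for undamped relaxation to be fast?

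With the lines fixed, ICM is the Gauss–Seidel method. Let its matrix A have unit diagonal and smallest eigenvalue λ. If the sites are drawn independently, the work of O(1/λ) sweeps halves the error in mean square (Leventhal and Lewis[4]). For a well chosen single order, Oswald and Zhou[5] obtain O(‖A‖²/λ) sweeps. In our problem ‖A‖ is about 1/c, so the difference is large. Sun and Ye[6] give a matrix on which every single order suffers this loss, and ask whether a deterministic variant can approach the randomized rate. Forward and backward sweeps do not (see also Xiao, Xiao and Sun[7]).

Drawing a new permutation for each sweep has been analyzed by Lee and Wright[8] and Kim, Lee and Yun[9] for special matrices, and more generally in a recent preprint[10]. These works estimate the expected progress of a fresh random sweep. Such an estimate does not control orders that are reused: on the matrix of Sun and Ye, reshuffling is fast although each individual order is slow.

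In this paper we show that two orders, chosen once and then alternated, achieve O(log² p/λ) sweeps for any given matrix. The bound is in operator norm, so it covers all starting points simultaneously. As far as we know, no such result was available for any bounded number of orders. We then make the pair independent of the line process, and for band limited blurs we remove both the randomness and the logarithm.

Sect. 2 describes the model and Sect. 3 the relaxation methods. Sect. 4 gives lower bounds. The algorithm and the main theorems are stated in Sect. 5 and applied to three blurs in Sect. 6. Sect. 7 concludes the paper. The main proofs are in the Appendix.

## 2 Notation and Model

### 2.1 Image and Noise Models

Images are vectors indexed by an M × M torus, with M ≥ 3 and p = M² pixels. The observation is g = Df + noise, where the noise is white and Gaussian with variance $\sigma_n^2$. The matrix D is convolution with a kernel d ≥ 0 of sum one. We put

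$$K=D^TD,\qquad c=\sum_i d(i)^2,\qquad \varepsilon=\sigma_n^2/\sigma_w^2,$$

where $\sigma_w^2$ is the variance parameter of the prior. Severe blur means that c is small. We say that the image has *high range* when ε ≤ c.

Up to scaling and an additive constant, the negative log posterior of [3] is

$$U(f,l)=\tfrac12|g-Df|^2+\tfrac{\varepsilon}{2}\Big(f^TQ_lf+\beta\sum_{[i,j]}l_{ij}\Big),$$

$$f^TQ_lf=\phi\sum_{[i,j]}(1-l_{ij})(f(i)-f(j))^2+(1-4\phi)|f|^2 .$$

The sums run over neighboring pairs, β > 0 and 0 < φ < 1/4. The line variables $l_{ij}$ are binary, although Theorems 4 and 5 also hold for values in [0,1].

### 2.2 The Conditional Problem

For fixed l, the Hessian of U is

$$B_l=K+\varepsilon Q_l .$$

Let $b_l$ be its smallest eigenvalue and $f_l$ the minimizer of U(·,l). The diagonal entries of $Q_l$ lie in [0,1], and its absolute row sums are at most 2. For a high range image we therefore have

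$$c\le (B_l)_{ii}\le 2c,\qquad (1-4\phi)\varepsilon\le b_l\le 2c. \tag{1}$$

We write |·| for the Euclidean norm and $\|x\|_B^2=x^TBx$. The symbols ‖·‖ and $\|\cdot\|_B$ applied to a matrix denote the corresponding operator norms. The letter C denotes positive absolute constants.

## 3 Sequential and Simultaneous Relaxation

Consider a quadratic with positive definite Hessian B, and let x be the current error. A visit to site i subtracts the step $\delta=(Bx)(i)/B_{ii}$ from x(i). The visit makes (Bx)(i) zero and

$$\text{lowers }\|x\|_B^2\text{ by exactly }B_{ii}\delta^2. \tag{2}$$

Exact sequential relaxation is therefore stable for every blur, and the issue is its speed.

A *sweep* visits each site once, in some order σ. It acts on the error by a matrix $G_\sigma$. The *halving time* N of a sequence of sweeps is the least m for which

$$\|G_{\sigma_m}\cdots G_{\sigma_1}\|_B\le 1/2 .$$

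Rescaling the coordinates does not change N, so general statements may assume a unit diagonal.

The modified ICM method of [3] acts on the error by $I-B_l/(1+\varepsilon)$ (see the proof of Lemma 7 there). Applying this matrix to an eigenvector for $b_l$ shows that its halving time satisfies

$$N_{\rm mod}\ge \frac1{2b_l}. \tag{3}$$

## 4 Limits of Sequential Relaxation

We first identify the best that can be hoped for.

**Proposition 1.** *Let A be positive definite with unit diagonal and smallest eigenvalue λ. Every sequence of sweeps has N ≥ 1/(3λ). In particular, every sequence of sweeps for $B_l$ has $N\ge c/(3b_l)$.*

*Proof.* Start from an eigenvector $x_0$ for λ with $\|x_0\|_A=1$. Let $\delta^j$ be the vector of steps in sweep j, and let $\theta=\|x_m\|_A$. By (2), $\sum_j|\delta^j|^2=1-\theta^2$. Since $|x_0|=\lambda^{-1/2}$,

$$1-\theta\le x_0^TA(x_0-x_m)=\lambda\, x_0^T\sum_j\delta^j\le\sqrt{\lambda m(1-\theta^2)} .$$

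Hence λm ≥ (1−θ)/(1+θ), which is at least 1/3 when θ ≤ 1/2. Finally, the diagonal of $B_l$ is at least c, so after rescaling $\lambda\le b_l/c$. □

Part (a) below is due to Sun and Ye[6], and we include a short proof. Part (b) shows that random pairs must lose a logarithmic factor.

**Proposition 2.** *Let $A_q$ be the q × q matrix with unit diagonal and all other entries 1−λ, where q ≥ 2.*

*(a) If λ > 0 is small enough, every single order, used repeatedly on $A_q$, has N ≥ q²/(4π²λ).*

*(b) There are p × p positive definite matrices with unit diagonal and smallest eigenvalue λ such that, with probability tending to one as p → ∞, alternating two independent uniform orders gives*

$$N\ge \frac1{C\lambda}\Big(\frac{\log p}{\log\log p}\Big)^2 .$$

*Proof.* (a) All orders are equivalent by symmetry. The successively computed values satisfy

$$u_t=-(1-\lambda)(u_{t-1}+\dots+u_{t-q+1}).$$

Each characteristic root z of this recurrence gives an eigenvalue $z^q$ of the sweep, and satisfies

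$$(1-\lambda)(z^q-1)=-\lambda z^{q-1}(z-1).$$

As λ → 0, one root tends to $e^{2\pi i/q}$. For this root and small λ,

$$|z^q|=1-2\lambda\sin^2(\pi/q)+o(\lambda)\ge1-2\pi^2\lambda/q^2 ,$$

which gives the bound.

(b) Let q be the largest integer with q²·q! ≤ p, so that q ~ log p/log log p. Take a block diagonal matrix with q·q! copies of $A_q$, completed by an identity block. The two orders agree on each copy with probability 1/q!, independently. With probability at least $1-e^{-q}$ they agree on some copy, and (a) applies to it. □

## 5 The Two-Order Relaxation Algorithm

**Algorithm 1 Two-order ICM procedure.** *Fix two orders σ and τ of the pixels.*

1. *Set t = 0 and choose an image $f^{(0)}$.*
2. *Set $l^{(t)}_{ij}=1$ if $\phi(f^{(t)}(i)-f^{(t)}(j))^2>\beta$, and $l^{(t)}_{ij}=0$ otherwise.*
3. *With these lines fixed, make one sweep in the order σ and one in the order τ. Call the result $f^{(t+1)}$.*
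4. *Increase t by one and return to step 2.*

Our first theorem concerns step 3 for an arbitrary quadratic.

**Theorem 3.** *Let A be any positive definite p × p matrix, p ≥ 2, with unit diagonal and smallest eigenvalue λ. Draw σ and τ independently and uniformly. With probability at least $1-p^{-4}$,*

$$\|G_\tau G_\sigma\|_A^2\le 1-\frac{\lambda}{C\log^2p}.$$

*Alternating these two orders then gives $N\le C\log^2p/\lambda$.*

By Proposition 1, this is within O(log² p) of the best sequence of sweeps for the same matrix. By Proposition 2, two orders cannot be replaced by one, and the exponent of the logarithm cannot be lowered for random pairs.

The set of good pairs depends on A. The line process produces exponentially many matrices, so a union bound does not extend Theorem 3 to Algorithm 1. The next theorem shows that the pair need only depend on the blur.

**Theorem 4.** *Fix the blur D, and draw σ and τ as above. With probability at least $1-p^{-4}$, the following holds simultaneously for all g, φ, l and ε ≤ c:*

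$$\|G_\tau G_\sigma\|_{B_l}^2\le 1-\frac{b_l}{C\,c\log^2p}.$$

*For fixed lines, therefore, $N\le C(c/b_l)\log^2p$ and $N\le C\,c\log^2p\cdot N_{\rm mod}$.*

We now construct an explicit pair. Let s ≥ 5 be a prime dividing M. The *color* of a pixel is its position modulo s, an element of $\mathbb F_s^2$. The order σ visits the colors one after another, taking the pixels of each color in any order. The colors are listed row by row, for k = 0, 1, …, s−1:

$$\text{row }0:\quad(2,0),(3,0),\dots,(s+1,0),$$

$$\text{row }k\ne0:\quad(2k,k),(3k,k),\dots,((s+1)k,k).$$

Thus row k ≠ 0 is scanned with stride k. The order τ is defined in the same way with the two coordinates exchanged.

**Theorem 5.** *Suppose that:*

1. *s ≥ 5 is a prime dividing M;*
2. *the Fourier transform of d vanishes outside $(-\pi/s,\pi/s)^2$;*
3. *ε ≤ c.*

*Then for these two orders and all g, φ and l,*

$$\|G_\tau G_\sigma\|_{B_l}^2\le 1-(cs^2)^2\,\frac{b_l}{C\,c}.$$

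The number cs² ≤ 1 measures how well the blur fills its band. When it is bounded below, the halving time matches Proposition 1 within a constant that depends neither on the size of the image nor on the width of the blur.

These bounds remain useful while the lines change.

**Corollary 6.** *Suppose the bound of Theorem 4 or Theorem 5 holds. Write it as 1−γ after replacing $b_l$ by (1−4φ)ε. Then Algorithm 1 satisfies*

$$\sum_{t\ge0}\Big(U(f^{(t)},l^{(t)})-\min_fU(f,l^{(t)})\Big)\le U(f^{(0)},l^{(0)})/\gamma .$$

*Moreover, $f^{(t)}$ converges to the image of a local maximum a posteriori (MAP) estimate, that is, of a pair in which the image and the lines are each optimal given the other.*

*Proof.* Step 3 lowers U by at least γ times the t-th term. Step 2 does not raise U, and U ≥ 0. This proves the inequality.

It follows that $f^{(t)}-f_{l^{(t)}}\to0$. Since sweeps do not increase the error, also $f^{(t+1)}-f^{(t)}\to0$. There are finitely many images $f_l$, so $f^{(t)}$ converges to one of them, say $\bar f$. Any l that occurs infinitely often has $f_l=\bar f$ and minimizes $U(\bar f,\cdot)$. □

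The theorems also apply to the pixel updates of SA at fixed lines and temperature, through the correspondence between Gaussian Gibbs sampling and Gauss–Seidel (see Roberts and Sahu[11]). Run two samplers with the same noise. Each double sweep multiplies their difference by $G_\tau G_\sigma$, so the same bounds give contraction in the Wasserstein distance associated with $\|\cdot\|_{B_l}$.

## 6 Examples

*Uniform blur.* Let M = s ≥ 5 be prime, let D average the whole image, and let all lines be active. Then c = 1/p, and $B_l$ is a multiple of the matrix $A_p$ of Proposition 2, with $\lambda=b_l/(c+b_l)$. For small ε we obtain the following halving times.

| Method | Halving time |
|---|---|
| Any single order | at least $p/(4\pi^2b_l)$ |
| Modified ICM of [3] | at least $1/(2b_l)$ |
| The two orders of Theorem 5 | between $1/(3pb_l)$ and $C/(pb_l)$ |

Alternating σ and τ is faster than using either alone by a factor of order at least p².

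*Diffraction by a square aperture.* Here $\hat d(\omega)=\prod_{j=1}^2(1-s|\omega_j|/\pi)_+$, with s as in Theorem 5. Parseval's identity, restricted to $|\omega_j|\le\pi/(2s)$, gives cs² ≥ 1/256. For high range images the explicit pair is therefore optimal within a constant. It needs at least s²/C times fewer sweeps than modified ICM.

*Atmospheric blur.* Take $d(i)\propto(1+|i|^2/R^2)^{-3}$ as in [3], with 1 ≤ R ≤ M. Then c ≤ max d ≤ C/R². For high range images, Theorem 4 gives $N_{\rm mod}/N\ge R^2/(C\log^2p)$. The synthetic experiment of [3] has c = 0.02 and ε ≈ 0.0026, so it satisfies our hypothesis. Our constants are too large, however, to predict a gain at that size.

## 7 Conclusions

Two fixed visiting orders bring Gauss–Seidel relaxation within a factor O(log² p) of the best sequence of sweeps on any given positive definite quadratic. For high range CGMRF restoration the pair depends only on the blur, and under the conditions of Theorem 5 it can be written down.

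Our comparisons count sweeps. A simultaneous sweep can use the fast Fourier transform, so running times may compare differently. We make no claim about reaching the global MAP estimate. Whether every matrix has a pair of orders with no logarithmic loss remains open.

## Appendix: Convergence of the Two-Order Procedure

Throughout, Λ = 3000 ln p.

### A.1 Random Orders

We use the following form of the matrix Bernstein inequality (Tropp[12], Theorem 7.7.1). Let $Z_\nu$ be independent centered symmetric matrices of norm at most one. Suppose $\sum\mathbb EZ_\nu^2\preceq V$, and put v = ‖V‖. Then for $t\ge\sqrt v+1/3$,

$$\mathbb P\Big(\big\|\sum Z_\nu\big\|\ge t\Big)\le \frac{8\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+t/3}\Big).$$

**Lemma 7.** *Let $X_\nu$ be at most 2p independent random vectors of norm at most one in a separable Hilbert space, with $\sum\mathbb E X_\nu X_\nu^T\preceq2\Lambda I$. Then, except with probability $\pi_0=8p^{-10}$,*

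$$\Big\|\sum\big(X_\nu X_\nu^T-\mathbb EX_\nu X_\nu^T\big)\Big\|\le\Lambda/8 .$$

*Proof.* The summands have norm at most one, and their total variance is at most $\sum\mathbb EX_\nu X_\nu^T$. In finite dimension, obtain V from this matrix by raising its top eigenvalue to 2Λ. Then tr V/v ≤ 1 + p/Λ ≤ p. For t = Λ/8 the exponential is at most $e^{-\Lambda/262}\le p^{-11}$.

In general the operators are trace class, so their finite dimensional compressions converge in norm and the bound passes to the limit. □

The central estimate allows arbitrary steps. This freedom will let us handle all line configurations at once.

**Lemma 8.** *Let A, σ and τ be as in Theorem 3. With probability at least $1-p^{-4}$, the following holds for all $x\in\mathbb R^p$ and $\delta\in\mathbb R^{2p}$.*

*Starting from x, run through the 2p visits of the two sweeps, subtracting $\delta_\nu$ from the visited coordinate at visit ν. Let $\eta_\nu$ be that coordinate of A times the current vector, just before the visit. Then*

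$$x^TAx\le\frac{1500}{\lambda}\,W,\qquad W=|\eta|^2+\Lambda^2|\delta|^2 .$$

*Proof.* We smooth the trajectory and regard the visits as random samples of it. Subtracting the two samples taken at each site cancels the time average of the trajectory, and what remains can be controlled by Lemma 7. This cancellation is the purpose of the second order.

Give site i independent visiting times $t_i$, uniform on (0,1), and $t_i'$, uniform on (1,2). These induce σ and τ. Write $t_\nu$ for the time of visit ν. Let $a_i$ be the i-th column of $A^{1/2}$, and put $a_\nu=a_i$ when ν is a visit to i. Then

$$|a_i|=1,\qquad\sum_ia_ia_i^T=A .$$

Put Θ = A/Λ and define

$$y(t)=A^{1/2}x-\sum_{t_\nu<t}\delta_\nu a_\nu,\qquad w(t)=\sum_{t_\nu<t}\delta_\nu e^{-(t-t_\nu)\Theta}a_\nu,\qquad z=y+w .$$

The jumps of y and w cancel. Thus z is continuous, $z(0)=A^{1/2}x$ and $\dot z=-\Theta w$. Since $\eta_\nu=a_\nu^Ty(t_\nu)$, we have

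$$\zeta_\nu:=a_\nu^Tz(t_\nu)=\eta_\nu+(L\delta)_\nu,\qquad L_{\nu\kappa}=1_{\{t_\kappa<t_\nu\}}\,a_\nu^Te^{-(t_\nu-t_\kappa)\Theta}a_\kappa . \tag{4}$$

*Step 1: A bound on the derivative of z.* In $L^2(\mathbb R;\mathbb R^p)$ define

$$\psi_\nu(t)=1_{\{t>t_\nu\}}(2\Theta)^{1/2}e^{-(t-t_\nu)\Theta}a_\nu .$$

These are independent unit vectors with Gram matrix $\Gamma_{\nu\kappa}=a_\nu^Te^{-|t_\nu-t_\kappa|\Theta}a_\kappa$. For every h in this space,

$$\sum_\nu\mathbb E\langle\psi_\nu,h\rangle^2=\int_0^2\Big|A^{1/2}\int_{t'}^\infty(2\Theta)^{1/2}e^{-(t-t')\Theta}h(t)\,dt\Big|^2dt'\le2\Lambda\|h\|^2 .$$

Indeed, along an eigenvector of Θ with eigenvalue θ, Young's convolution inequality gives the factor $\Lambda\theta\cdot2\theta\cdot\theta^{-2}$.

By Lemma 7, ‖Γ‖ ≤ 3Λ except with probability $\pi_0$. Since $\sum\delta_\nu\psi_\nu=(2\Theta)^{1/2}w$, on this event

$$\int_0^2\dot z^T\Theta^{-1}\dot z=\int_0^2w^T\Theta w\le\tfrac12\delta^T\Gamma\delta\le\tfrac32\Lambda|\delta|^2 . \tag{5}$$

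*Step 2: A bound on L.* We use the decoupling device of Bourgain and Tzafriri[13]. For a set J of visits, let $L_J$ retain the entries of L whose row is in J and whose column is outside J.

Fix J and condition on the times outside J. Except with probability $\pi_0$, the corresponding principal submatrix Γ′ of Γ has norm at most 3Λ. Assume that it does. The rows $\ell_\nu$ of $L_J$, for ν ∈ J, are conditionally independent, and

$$|\ell_\nu|^2\le\sum_{\kappa\notin J}\langle\psi_\nu,\psi_\kappa\rangle^2\le\|\Gamma'\|\le3\Lambda .$$

If δ is supported outside J, its function w is fixed by the conditioning. Therefore

$$\sum_{\nu\in J}\mathbb E(\ell_\nu^T\delta)^2\le\int_0^2w^TAw\le\tfrac\Lambda2\,\delta^T\Gamma'\delta\le\tfrac32\Lambda^2|\delta|^2 .$$

Lemma 7, applied to $\ell_\nu/\sqrt{3\Lambda}$, gives $\|L_J\|^2\le3\Lambda(\Lambda/2+\Lambda/8)$ except with conditional probability $\pi_0$. Hence $\mathbb P(\|L_J\|>2\Lambda)\le2\pi_0$.

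Now choose J uniformly at random. Since L has zero diagonal, $L=4\,\mathbb E_JL_J$. Also $\|L_J\|\le2p$ always. By convexity,

$$\mathbb E(\|L\|-8\Lambda)_+\le\mathbb E(4\|L_J\|-8\Lambda)_+\le16p\,\pi_0 .$$

By Markov's inequality, ‖L‖ ≤ 9Λ except with probability $p\pi_0$. On this event (4) gives

$$|\zeta|^2\le(|\eta|+9\Lambda|\delta|)^2\le82\,W. \tag{6}$$

*Step 3: Two sampling inequalities.* Let $\mathcal H$ be the space of $H^1$ functions $v:[0,2]\to\mathbb R^p$ with mean zero, normed by

$$\|v\|_{\mathcal H}^2=V_0(v)+V_1(v),\qquad V_0(v)=\int_0^2v^T\Theta v,\qquad V_1(v)=\int_0^2\dot v^T\Theta^{-1}\dot v .$$

In an eigenbasis of Θ, each component $v_k$ vanishes somewhere. Hence

$$v_k(t)^2\le2\int_0^2|v_k\dot v_k|\le\int_0^2\big(\theta_kv_k^2+\dot v_k^2/\theta_k\big).$$

Summing over k gives

$$|v(t)|\le\|v\|_{\mathcal H}. \tag{7}$$

The 2p functionals $v\mapsto a_\nu^Tv(t_\nu)$ are therefore independent and of norm at most one. Their mean squares sum to $\Lambda V_0(v)$. By Lemma 7, except with probability $\pi_0$,

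$$\sum_\nu(a_\nu^Tv(t_\nu))^2\le2\Lambda\|v\|_{\mathcal H}^2\quad\text{for all }v\in\mathcal H. \tag{8}$$

The p functionals $v\mapsto\frac12a_i^T(v(t_i)-v(t_i'))$ are also independent and of norm at most one. Put $\mu=\int_0^1v=-\int_1^2v$. The mean squares of these functionals sum to

$$\tfrac14\big(\Lambda V_0(v)+2\mu^TA\mu\big),$$

which lies between $\Lambda V_0(v)/4$ and $\Lambda V_0(v)/2$. By Lemma 7, except with probability $\pi_0$, every $v\in\mathcal H$ satisfies

$$\sum_i\big(a_i^T(v(t_i)-v(t_i'))\big)^2\ge\Lambda V_0(v)-\tfrac\Lambda2\|v\|_{\mathcal H}^2=\tfrac\Lambda2\|v\|_{\mathcal H}^2-\Lambda V_1(v). \tag{9}$$

*Step 4: Conclusion.* The exceptional events do not depend on x or δ. Their total probability is at most $(p+3)\pi_0\le p^{-4}$. Outside them, write $z=\bar z+v$, with $\bar z$ constant and $v\in\mathcal H$.

The constant cancels in the left side of (9), which is thus at most 2|ζ|². By (5) and (6),

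$$\Lambda\|v\|_{\mathcal H}^2\le4|\zeta|^2+3\Lambda^2|\delta|^2\le332\,W .$$

Next, by (6) and (8),

$$2\bar z^TA\bar z=\sum_\nu(a_\nu^T\bar z)^2\le2|\zeta|^2+4\Lambda\|v\|_{\mathcal H}^2\le1492\,W .$$

Finally, by (7) and λ ≤ 1,

$$x^TAx=|z(0)|^2\le2|\bar z|^2+2\|v\|_{\mathcal H}^2\le\Big(\frac{1492}\lambda+\frac{664}\Lambda\Big)W\le\frac{1500}\lambda W.\qquad\square$$

*Proof of Theorem 3.* For Gauss–Seidel steps, η = δ. By (2), the two sweeps lower $\|x\|_A^2$ by |δ|². Lemma 8 gives $|\delta|^2\ge\lambda\|x\|_A^2/(1500(1+\Lambda^2))$. □

### A.2 Uniformity in the Line Process

Write B = $B_l$ and b = $b_l$. Let x be the initial error and r = Bx. Let $\delta=(\delta^1,\delta^2)$ be the steps of the two sweeps. By (1) and (2),

$$\|x\|_B^2-\|G_\tau G_\sigma x\|_B^2\ge c|\delta|^2 . \tag{10}$$

For any a ≥ c we have $K+aI\preceq(1+a/b)B\preceq(3a/b)B$. Inverting gives

$$\|x\|_B^2=r^TB^{-1}r\le\frac{3a}b\,r^T(K+aI)^{-1}r . \tag{11}$$

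We denote entrywise absolute values by abs. At any moment, the accumulated change in x is bounded entrywise by

$$\Delta=\operatorname{abs}\delta^1+\operatorname{abs}\delta^2,\qquad\text{and}\qquad|\Delta|\le\sqrt2\,|\delta| .$$

*Proof of Theorem 4.* Apply Lemma 8 to the single matrix A = (K + cI)/(2c). It depends only on D, has unit diagonal, and has λ ≥ 1/2. Write

$$B/(2c)=A+E,\qquad E=(\varepsilon Q_l-cI)/(2c).$$

The symmetric matrix E has absolute row sums at most 3/2.

In Lemma 8, use the steps δ produced by B, but start from $\tilde x=A^{-1}r/(2c)$. When the true error has moved from x to x′, the vector of the lemma is $\tilde x+x'-x$, and

$$A(\tilde x+x'-x)=Bx'/(2c)-E(x'-x).$$

Just before a visit ν to site i, we have $(Bx')(i)=B_{ii}\delta_\nu$. By (1),

$$|\eta_\nu|\le|\delta_\nu|+((\operatorname{abs}E)\Delta)(i).$$

Each site is visited twice, so |η| ≤ 4|δ|. Lemma 8 now gives

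$$\frac1{2c}\,r^T(K+cI)^{-1}r=\tilde x^TA\tilde x\le3000(16+\Lambda^2)|\delta|^2 .$$

By (11) with a = c, $\|x\|_B^2\le C\Lambda^2c^2|\delta|^2/b$. Together with (10), this proves the contraction. The comparison with modified ICM follows from (3). □

### A.3 The Explicit Orders

Let H be the graph that joins two colors when they are consecutive in σ or in τ. We use the following consequence of Selberg's eigenvalue theorem (see Lubotzky[14], Sect. 4.4). The Cayley graphs of $SL_2(\mathbb F_s)$ with generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ have a spectral gap bounded below independently of the prime s.

**Lemma 9.** *Let $Y_u$ be vectors indexed by the colors, and let $\bar Y$ be their average over the nonzero colors. Then*

$$\sum_u|Y_u-\bar Y|^2\le C\sum_{\{u,u'\}\in H}|Y_u-Y_{u'}|^2 .$$

*Proof.* The group acts transitively on the nonzero colors. Lifting Y to the group gives the corresponding inequality on the nonzero colors, for the graph that joins $(u_1,u_2)$ to $(u_1+u_2,u_2)$ and to $(u_1,u_1+u_2)$.

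Apart from loops, all edges of this graph belong to H, except possibly {(k,k),(2k,k)} and its transpose, for k ≠ 0. Replace the first of these by the path

$$(k,k),\ (k,0),\ (k,-k),\ (2k,-k),\ (2k,k),$$

and the second by the transposed path. Since s ≥ 5, these paths lie in H. Each has length four, and each edge is used at most eight times in all. The replacement therefore changes only the constant.

The zero color is adjacent to (1,0) in H, which controls the remaining term. □

*Proof of Theorem 5.* Put n = s². Let P be the orthogonal projection on the images with spectrum in $(-\pi/s,\pi/s)^2$. Let $\Pi_u$ be the projection on the pixels of color u. Distinct frequencies in the band remain orthogonal on each color, so

$$P\Pi_uP=P/n,\qquad\|\Pi_uP\Pi_u\|=1/n. \tag{12}$$

Since $0\preceq K\preceq P$, it follows that $\|\Pi_uK\Pi_u\|\le1/n$. In particular ε ≤ c ≤ 1/n.

*Step 1: The two sweeps see the same residual.* For j = 1, 2, let $Y_u^j$ be K applied to the sum of all steps made before color u begins in sweep j. For j = 2 this sum includes the whole first sweep. Each $Y_u^j$ lies in the range of P.

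The residual at a pixel vanishes just after its visit. So, for a pixel i of color u,

$$r(i)=Y_u^j(i)+e^j(i),$$

where $e^j(i)$ collects the effect through K of the steps within the current color, and the effect through $\varepsilon Q_l$ of all steps so far. The entries of K are nonnegative, and therefore

$$|e^j(i)|\le(\Pi_uK\Pi_u\operatorname{abs}\delta^j)(i)+\varepsilon((\operatorname{abs}Q_l)\Delta)(i).$$

This gives $|e^j|\le4|\delta|/n$. By (12),

$$\sum_u|Y_u^1-Y_u^2|^2=n\sum_u|\Pi_u(Y_u^1-Y_u^2)|^2=n|e^1-e^2|^2\le64|\delta|^2/n. \tag{13}$$

*Step 2: Expansion.* If u′ follows u in sweep j, then

$$Y_{u'}^j-Y_u^j=Kh_u^j,\qquad h_u^j=P\Pi_u\delta^j .$$

By (12), $\sum_{j,u}|h_u^j|^2\le|\delta|^2/n$. Together with (13), this bounds the sum of the squared differences of $Y^1$ along the edges of H by C|δ|²/n. Lemma 9 yields an image $\bar Y$ in the range of P with

$$\sum_u|Y_u^1-\bar Y|^2\le C|\delta|^2/n. \tag{14}$$

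Using (12) once more,

$$|r-\bar Y|^2\le2|e^1|^2+\frac2n\sum_u|Y_u^1-\bar Y|^2\le C|\delta|^2/n^2. \tag{15}$$

*Step 3: A bound on $\bar Y$.* Take an orthonormal eigenbasis of K in the range of P. Fix one basis vector, with eigenvalue κ ∈ [0,1], and denote components along it by a hat. Put $m=\lceil1/(\kappa+1/n)\rceil$, so that m ≤ n and κ²m ≤ 2κ.

At the first color of σ we have $Y_u^1=0$. Each of the first m colors u therefore satisfies

$$|\hat Y_u^1|^2\le\kappa^2m\sum_{u'}|\hat h_{u'}^1|^2\le2\kappa\sum_{u'}|\hat h_{u'}^1|^2 .$$

Averaging the inequality $|\hat{\bar Y}|^2\le2|\hat Y_u^1-\hat{\bar Y}|^2+2|\hat Y_u^1|^2$ over these colors gives

$$\frac{|\hat{\bar Y}|^2}{\kappa+1/n}\le2\sum_u|\hat Y_u^1-\hat{\bar Y}|^2+4\sum_u|\hat h_u^1|^2 .$$

Summing over the basis and using (14), we obtain $\bar Y^T(K+I/n)^{-1}\bar Y\le C|\delta|^2/n$. With (15),

$$r^T(K+I/n)^{-1}r\le2n|r-\bar Y|^2+2\bar Y^T(K+I/n)^{-1}\bar Y\le C|\delta|^2/n .$$

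Now (11) with a = 1/n gives $\|x\|_B^2\le C|\delta|^2/(n^2b)$. By (10), the two sweeps remove at least the fraction cn²b/C of $\|x\|_B^2$, which is the claim. □

## References

1. Geman, S. and Geman, D., Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images, *IEEE Trans. on PAMI*, **6**, 721–741 (1984).
2. Besag, J., On the statistical analysis of dirty pictures, *J. Royal Statist. Soc. B*, **48**, 259–302 (1986).
3. Molina, R., Katsaggelos, A.K., Mateos, J., Hermoso, A. and Segall, C.A., Restoration of severely blurred high range images using stochastic and deterministic relaxation algorithms in compound Gauss Markov random fields, *Pattern Recognition*, **33** (2000).
4. Leventhal, D. and Lewis, A.S., Randomized methods for linear constraints: convergence rates and conditioning, *Math. Oper. Res.*, **35**, 641–654 (2010).
5. Oswald, P. and Zhou, W., Random reordering in SOR-type methods, arXiv:1510.04727 (2015).
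6. Sun, R. and Ye, Y., Worst-case complexity of cyclic coordinate descent: O(n²) gap with randomized version, arXiv:1604.07130 (2016).
7. Xiao, P., Xiao, Z. and Sun, R., Understanding limitation of two symmetrized orders by worst-case complexity, arXiv:1910.04366 (2019).
8. Lee, C.-P. and Wright, S.J., Random permutations fix a worst case for cyclic coordinate descent, arXiv:1607.08320 (2016).
9. Kim, D., Lee, J. and Yun, C., Provable benefit of random permutations over uniform sampling in stochastic coordinate descent, *Proc. ICML*, arXiv:2505.23152 (2025).
10. Tight complexity of randomly permuted coordinate descent, preprint, arXiv:2612.09654 (2026).
11. Roberts, G.O. and Sahu, S.K., Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler, *J. Royal Statist. Soc. B*, **59**, 291–317 (1997).
12. Tropp, J.A., An introduction to matrix concentration inequalities, *Found. Trends Mach. Learn.*, **8**, 1–230 (2015).
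13. Bourgain, J. and Tzafriri, L., Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis, *Israel J. Math.*, **57**, 137–224 (1987).
14. Lubotzky, A., *Discrete Groups, Expanding Graphs and Invariant Measures*, Birkhäuser (1994).
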